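# When Policy Reciprocity Overrules Unanimous Agents: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing value functions is a simple way for reinforcement learning agents to profit from each other's experience. However, the convergence analysis of tabular policy reciprocity (PR) gives all agents the same visit counts, although each agent acts on its own table. We ask whether PR respects unanimity: if every agent prefers the same action, will the group learn it? We show that it need not. Two $\epsilon$-greedy agents whose rewards differ only by a constant can reach consensus on an exact tie, and then keep choosing the action that both of them rank lower. For a choice between a safe and a risky action, we locate the boundary of this failure. With learning-rate exponent $\tau_1\in(1/2,2/3]$ and reciprocity exponent $\tau_2$, it has positive probability if $\tau_2>\tau_1/2$ and the action gap is below an explicit value. It has probability zero if either inequality is reversed. Finally, we give an annealed action rule under which PR with separate trajectories converges to the optimal value function in every finite communicating Markov decision process.

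## I. Introduction

Multi-agent reinforcement learning (RL) often couples local temporal-difference updates with an averaging step. QD-learning [2] does this on two time scales. At the $k$-th visit to a state-action pair, the local update has weight of order $k^{-\tau_1}$, and the averaging step has the larger weight $k^{-\tau_2}$. All agents observe one trajectory, chosen by a remote controller, and their tables converge to the optimal value function of the average reward.

The policy reciprocity (PR) framework of Wang et al. [1] adopts these weights, but its algorithm lets every agent follow its own $\epsilon$-greedy policy. From consensus of the tables, the authors infer that the agents come to make similar decisions. Their proofs still use one weight sequence for all agents. Agents who choose their own actions have different visit counts, and hence different weights.

This difference may look harmless. Nearly equal tables have the same greedy action unless two actions are nearly tied, and a generic problem has no ties. In this paper, we show that PR creates ties by itself. We do so in a setting that should be the easiest one for knowledge sharing: the agents face the same task, exchange values only at identical states, and all prefer the same action. Our question is whether sharing can then overturn the choice that each agent would learn alone.

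### A. Main Contributions

First, we prove that it can. On an open set of reward means, with positive probability, the tables converge to a tie and one agent is permanently greedy for the inferior action. When the exploration rate is small, both agents can end up taking that action almost all the time. The result covers the exponents $(\tau_1,\tau_2)=(0.65,0.35)$ used in the experiments of [1].

Second, we prove a matching converse for the choice between a safe and a risky action. For $\tau_1\le 2/3$ the transition is at $\tau_2=\tau_1/2$. Below it, reward noise of any positive variance restores agreement and optimality, for any number of agents. Both directions rest on a tracking estimate that loses only a factor $t^{o(1)}$ at the discontinuities of the greedy rule.

Third, we give a repair for general Markov decision processes (MDPs). A Boltzmann rule with inverse temperature $t^\omega$ gives almost sure convergence to the optimal value function whenever $0<\omega<\tau_1-\tau_2$. This exponent cannot be increased when $2\tau_1-\tau_2<1$.

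## II. Related Works

### A. Value Sharing in Multi-agent Reinforcement Learning

The closest positive result is that of Kar, Moura and Poor [2], who explicitly exclude decentralized actuation. Our results do not contradict theirs. Separate trajectories have been studied for decentralized stochastic approximation [3], distributed policy evaluation [4] and federated Q-learning [5], with behavior policies fixed in advance. Federated SARSA [6] allows on-policy sampling through a Lipschitz policy map. It is also known that asynchronous updates can change the outcome of gossip averaging [7], and that count-based step sizes act as importance weights [8]. We know of no earlier analysis that combines private rewards, private visit counts and greedy behavior in the two-time-scale scheme of [1], [2].

### B. Endogenous Sampling and Ties

Gopalan and Thoppe [9] show that $\epsilon$-greedy Q-learning with linear approximation can settle on a boundary between greedy regions, or on a bad policy. Banchio and Mantegazza [10] find related behavior for Q-learners in games. The closest mechanism is that of Jehiel and Satpathy [11], where a learner who pools different alternatives into categories is driven to indifference. Denrell and March [12] describe how adaptive sampling works against risky actions.

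In our setting the tables are exact, no agent's action affects another's reward, and the agents rank the actions alike. The tie comes from the step sizes, and its survival depends on their exponents.

Two of our tools have classical origins. Subtracting filtered noise from an asynchronous iteration follows Tsitsiklis [13]. Removing a drift concentrated at an interface by a change of scale is the standard treatment of skew Brownian motion [14].

## III. Policy Reciprocity with Private Trajectories

### A. Background

There are $N\ge2$ agents. Each controls its own copy of an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$ and discount factor $\gamma\in[0,1)$. At a pair $x=(s,a)$, agent $i$ receives a reward drawn from a fixed law with mean $r_i(x)$. Let $\mathcal F_t$ be the history up to and including the states $s_i^t$. Given $\mathcal F_t$, the agents draw their actions, rewards and next states independently of each other.

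A bar denotes the average over agents, and $\|\cdot\|$ is the maximum norm. We write $Q^*$ for the optimal Q-function of the reward $\bar r$.

### B. Tabular Policy Reciprocity

Let $n_i^t(x)$ be one plus the number of times that agent $i$ has used $x$ before time $t$. For convenience, time starts at $t=2$. When agent $i$ uses $x$ and receives $R_i^t$, it updates that entry by

$$
\begin{aligned}
Q_i^{t+1}(x)=Q_i^t(x)&+\alpha_i^t(x)\big[R_i^t+\gamma\max_{a'}Q_i^t(s_i^{t+1},a')-Q_i^t(x)\big]\\
&+\beta_i^t(x)\big[\bar Q^t(x)-Q_i^t(x)\big],
\end{aligned}\tag{1}
$$

where $\alpha_i^t(x)=\alpha_0\,n_i^t(x)^{-\tau_1}$ and $\beta_i^t(x)=\beta_0\,n_i^t(x)^{-\tau_2}$. This is the update of [1] with full communication and $\kappa=1$, so no value is borrowed from a different state.

**Definition 1 (Safe–risky task).** A *two-action task* has one state, actions $\{0,1\}$ and $\gamma=0$, which corresponds to episodes of one step. It is *safe–risky* if, for every agent, the reward of action 0 is deterministic and the reward of action 1 has positive variance.

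In a two-action task we write

$$
\Delta=\bar r(1)-\bar r(0),\qquad D_i^t=Q_i^t(1)-Q_i^t(0),\qquad m_i^t=n_i^t(1)/t,\qquad p_0=\epsilon/2 .
$$

Note that $n_i^t(0)/t=1-m_i^t$. Under *$\epsilon$-greedy PR*, agent $i$ is greedy for action 1 if $D_i^t>0$ and for action 0 otherwise. It takes its greedy action with probability $1-p_0$.

### C. Theoretical Analysis

The following assumptions hold throughout.

**Assumption 1 (Boundedness).** The rewards are bounded. The initial tables are arbitrary and fixed.

**Assumption 2 (Exploration).** For some $\epsilon\in(0,1)$, every action has conditional probability at least $\epsilon/|\mathcal A|$ at every step. The state chain is irreducible under uniformly random actions.

**Assumption 3 (Weights).** We have $\alpha_0,\beta_0>0$, $\alpha_0+\beta_0\le1$, $1/2<\tau_1<1$ and $0<\tau_2<\tau_1$.

**Remark 1.** For bounded rewards, all these exponents are admissible in [1] and [2].

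Two derived exponents govern the results:

$$
\delta=\tau_1-\tau_2,\qquad \nu=\min\{\tau_1/2,\ 1-\tau_1\}.
$$

**Theorem 1.** *Let $w_i^t(x)=n_i^t(x)^{-\delta}/\sum_j n_j^t(x)^{-\delta}$, and let $Q^*_{w^t}$ be the optimal Q-function of the reward $\sum_i w_i^t(x)r_i(x)$. Under any behavior, almost surely, for every $i$,*

$$
\|Q_i^t-\bar Q^t\|=O(t^{-\delta})\qquad\text{and}\qquad\|Q_i^t-Q^*_{w^t}\|\to0 .
$$

Theorem 1 says that the tables always reach consensus. However, the more often an agent uses an action, the less its reward counts in the shared value of that action.

To see the consequence, consider a two-action task with two agents, and put $h_a=r_1(a)-r_2(a)$. For $p,q\in(0,1)$ define

$$
F(p,q)=\Delta-\frac{h_1}{2}\,\frac{p^\delta-q^\delta}{p^\delta+q^\delta}-\frac{h_0}{2}\,\frac{(1-q)^\delta-(1-p)^\delta}{(1-q)^\delta+(1-p)^\delta},
$$

$$
g(p,q)=\frac{h_1}{p^\delta+q^\delta}-\frac{h_0}{(1-p)^\delta+(1-q)^\delta}.
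$$

Here $F(m^t)=Q^*_{w^t}(1)-Q^*_{w^t}(0)$ is the advantage of action 1 as the group perceives it. The sign of $g$ will tell which agent is more inclined to action 1. Let

$$
\mathcal B=\{(p,q)\in(p_0,1-p_0)^2:\ F(p,q)<0<g(p,q)\}.
$$

**Theorem 2.** *Consider $\epsilon$-greedy PR in a safe–risky task with $N=2$, with $\Delta,h_0,h_1>0$, and with $\mathcal B\neq\emptyset$. The equation $F(p^*,p_0)=0$ has a unique root $p^*\in(p_0,1-p_0)$. Let $\mathcal L$ be the event that*

1. *agent 2 is greedy for the inferior action 0 at all large times,*
2. *$m^t\to(p^*,p_0)$, and*
3. *all four table entries converge to the same number.*

*If $\delta<\nu$, then $\mathbb P(\mathcal L)>0$. Moreover, for every compact $\mathcal K\subset\mathcal B$, we have $\mathbb P(\mathcal L\mid\mathcal F_T)\ge1-o(1)$ as $T\to\infty$, uniformly on the event $\{m^T\in\mathcal K\}$.*

We call $\mathcal L$ *lock-in*. The hypotheses of Theorem 2 are open conditions on the four reward means, and lock-in attracts an open set of action frequencies. The next theorem is the converse.

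**Theorem 3.** *Consider $\epsilon$-greedy PR in any safe–risky task with $N\ge2$ and $\Delta\ne0$. If $\tau_2<\nu$, then almost surely $Q_i^t\to Q^*$ for every $i$. In particular, all agents are eventually greedy for the optimal action.*

The two theorems can be understood by comparing two scales. The agents' tables differ by about $t^{-\delta}$, while reward noise moves them together by about $t^{-\tau_1/2}$. If the noise is smaller, one agent can hover at a tie while the other stays on one side of it. If the noise is larger, it carries all agents to the same side. These scales meet at $\tau_2=\tau_1/2$.

**Corollary 1.** *Let $\tau_1\le2/3$. Consider $\epsilon$-greedy PR in a safe–risky task with $N=2$ and $h_0=h_1=h>0$, in which both agents prefer action 1 by the same margin $\Delta>0$. Put*

$$
\Delta_c=h\,\frac{(2-\epsilon)^\delta-\epsilon^\delta}{(2-\epsilon)^\delta+\epsilon^\delta}.
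$$

1. *If $\Delta<\Delta_c$ and $\tau_2>\tau_1/2$, then lock-in has positive probability from every initialization.*
2. *If $\Delta>\Delta_c$ or $\tau_2<\tau_1/2$, then almost surely $Q_i^t\to Q^*$ for both agents.*

In this task, independent Q-learning finds action 1 almost surely [13], and so does sharing along a common trajectory [2]. The failure needs both sharing and private behavior.

**Remark 2.** The noise in Theorem 3 is essential. The conclusions of Theorem 2 hold for deterministic rewards whenever $\delta<1-\tau_1$. Thus, for $2\tau_1-1<\tau_2<\tau_1/2$, a deterministic task can lock in, while arbitrarily small noise on action 1 removes the failure. Lock-in also does not require a safe action: the conclusions of Theorem 2 hold for arbitrary bounded rewards if $\delta<\min\{\tau_2/2,1-\tau_1\}$. Both claims are proved with Theorem 2.

**Remark 3.** We do not decide the boundary cases of Corollary 1. For $\tau_1>2/3$, Theorems 2 and 3 leave the range $1-\tau_1\le\tau_2\le2\tau_1-1$ open. We also do not know whether Theorem 3 extends to several risky actions or several states.

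## IV. Annealed Policy Reciprocity

Lock-in occurs because the greedy rule reacts to differences of order $t^{-\delta}$ between tables. It is therefore natural to use a rule that cannot resolve them. We keep (1) and use a form of annealed Boltzmann exploration [15]:

$$
\pi_i^t(a\mid s)=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\frac{\exp\big(t^\omega Q_i^t(s,a)\big)}{\sum_{a'}\exp\big(t^\omega Q_i^t(s,a')\big)}. \tag{2}
$$

**Theorem 4.** *Let the agents follow (2).*

1. *If $0<\omega<\delta$, then in every MDP satisfying Assumptions 1 and 2, almost surely $Q_i^t\to Q^*$ for every $i$.*
2. *If $\omega>\delta$ and $\delta<1-\tau_1$, then the conclusions of Theorem 2 hold in every deterministic two-action task with $N=2$, with $\Delta,h_0,h_1>0$, and with $\mathcal B\ne\emptyset$.*

In the first case the Boltzmann term concentrates on optimal actions, so each suboptimal action is taken with limiting probability $\epsilon/|\mathcal A|$. No additional communication and no condition on the noise are needed.

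## V. A Numerical Illustration

The following numbers are evaluations of the formulas above, not simulations. Take the exponents $\tau_1=0.65$ and $\tau_2=0.35$ of [1], and let $\epsilon=0.1$. Then $\tau_2>\tau_1/2=0.325$ and $\Delta_c\approx0.415\,h$.

For $h=1$ and $\Delta=0.1$ we get $p^*\approx0.168$. After lock-in, the two agents take the better action about 17% and 5% of the time. Learning alone, each would take it 95% of the time. Lowering $\tau_2$ to $0.30$ restores this frequency almost surely.

More generally, if $h>2\Delta$, dropping the last term of $F$ gives

$$
p^*\le\frac{\epsilon}{2}\Big(\frac{h+2\Delta}{h-2\Delta}\Big)^{1/\delta}.
$$

So after lock-in, both agents take the better action with frequency $O(\epsilon)$.

## Appendix A. Some Existing Results and Notation

**Lemma 1 (Azuma–Hoeffding, maximal form [16], [17]).** *Let $\xi_k$ be martingale differences with $|\xi_k|\le b_k$ for constants $b_k$. Then, for $y>0$,*

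$$
\mathbb P\Big(\sup_j\Big|\sum_{k\le j}\xi_k\Big|> y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_kb_k^2}\Big).
$$

We write $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$, $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$ and $\mathrm dY=Y^{t+1}-Y^t$. The *drift* of $Y$ is $\mathbb E_t\,\mathrm dY$. The letters $c,C$ denote positive constants that do not depend on time or on the history. In a two-action task, $\pi_i^t$ is the conditional probability that agent $i$ takes action 1.

Since $\alpha_0+\beta_0\le1$, update (1) is a convex combination. Hence all tables are bounded by a constant.

Call a time $T$ *regular* if every count $n_i^T(x)$ is at least $c_*T$. By Assumption 2, from any history, each agent uses any given pair within $|\mathcal S|$ steps with probability at least $c$. Lemma 1 therefore gives

$$
\mathbb P\big(i\text{ uses }x\text{ fewer than }cL\text{ times in }[t,t+L)\ \big|\ \mathcal F_t\big)\le Ce^{-cL}. \tag{3}
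$$

We fix $c_*\le\epsilon/4$ so small that almost surely all large times are regular.

In Lemmas 2–5, $T$ is a large regular time, and probabilities are conditional on $\mathcal F_T$. We put

$$
\alpha=T^{-\tau_1},\qquad\beta=T^{-\tau_2},\qquad\mu=\alpha/\sqrt\beta,\qquad K=\sqrt{\log T},
$$

$$
\chi=(1+\tau_1)/2,\qquad T_0=T+\lceil T^\chi\rceil,\qquad T_1=T+2\lceil T^\chi\rceil .
$$

On $[T,2T]$, all $\alpha_i^t(x)$ lie in $[c\alpha,C\alpha]$ and all $\beta_i^t(x)$ lie in $[c\beta,C\beta]$.

## Appendix B. Proof of Main Results

### A. Proof of Theorem 1

Let $\mathcal G_i$ be the Bellman optimality operator of the reward $r_i$. Given counts $n$, put $\theta_i(x)=(\alpha_0/\beta_0)n_i(x)^{-\delta}$. The expected update (1) vanishes at every entry exactly when

$$
Q_i(x)-\bar Q(x)=\theta_i(x)\,(\mathcal G_iQ_i-Q_i)(x)\qquad\text{for all } i,x. \tag{4}
$$

This system depends on the counts, but not on the current policies.

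**Lemma 2.** *System (4) has a unique solution $Q[n]$, which is bounded by a constant. For $T\le t\le2T$,*

$$
\|Q[n^{t+1}]-Q[n^t]\|\le C/T,\qquad\|Q_i[n^t]-Q^*_{w^t}\|\le CT^{-\delta}.
$$

Define the tracking error $E^t=Q^t-Q[n^t]$. Let $E^t(x)\in\mathbb R^N$ collect the agents' errors at $x$.

**Lemma 3.** *Let $\rho=K\beta\mu+1/T$. With probability at least $1-T^{-3}$, for all $x$ and all $t\in[T_0,2T]$,*

$$
\|E^t(x)\|\le C\rho/\alpha,\qquad\operatorname{sp}E^t(x)\le C\rho/\beta .
$$

*If $\gamma=0$ and all rewards at $x$ are deterministic, then on the same event the bounds at $x$ hold with $1/T$ in place of $\rho$.*

By the Borel–Cantelli lemma, almost surely these bounds hold for all large $T$. Given a large $t$, use $T=\lceil t/2\rceil$. Since $\rho/\alpha\to0$ and $\rho/\beta=o(T^{-\delta})$, Theorem 1 follows from Lemmas 2 and 3. ∎

### B. Proof of Theorem 2

The bound of Lemma 3 contains the term $K\sqrt\beta$, which is too large for our purpose. It allows for the correlation between an agent's noise and its choice of which entry to update. The next two lemmas show that, in a safe–risky task, this correlation costs only a factor $T^{o(1)}$.

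Put $\ell_i^t=Q_i^t(0)-Q_i[n^t](1)$, so that $D_i^t=E_i^t(1)-\ell_i^t$. Let $\sigma$ be the first time in $[T_0,2T]$ at which a bound of Lemma 3 fails, with $\sigma=2T+1$ if there is none.

**Lemma 4.** *Consider $\epsilon$-greedy PR in a safe–risky task with $\tau_1+\tau_2/2\le1$. There are a deterministic $M=T^{o(1)}$, an adapted real process $X^t$, and adapted functions $G_t$ with $G_t(0)=0$ and $1\le G_t'\le M$, with the following properties. For $T_0\le t<\sigma$,*

$$
\min_iE_i^t(1)\le X^t\le\max_iE_i^t(1),\qquad\sup_y|G_{t+1}(y)-G_t(y)|\le M/T,
$$

*and $H^t=G_t(X^t)$ satisfies*

$$
|\mathrm dH|\le M\alpha,\qquad\mathbb E_t(\mathrm dH)^2\ge c\alpha^2,\qquad\mathbb E_t\,\mathrm dH\ge-\lambda_tH^t-M\alpha T^{-\nu} \tag{5}
$$

*for some $\lambda_t\in[\alpha/M,M\alpha]$. The same statement holds with $-E$ in place of $E$.*

**Lemma 5.** *Consider $\epsilon$-greedy PR in a safe–risky task, and let $\nu'<\nu$. With probability at least $1-T^{-2}$, we have $\|E^t\|\le T^{-\nu'}$ for all $t\in[T_1,2T]$.*

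**Step 1: the target gaps.** Let $z_t=(\alpha_0/\beta_0)t^{-\delta}$ and $(p,q)=m^t$. Substitution in (4) verifies that

$$
Q_i[n^t](1)=\bar r(1)+\frac{h_1}{2}\,\frac{q^\delta-p^\delta\pm2z_t}{p^\delta+q^\delta+2z_t},
$$

with the plus sign for $i=1$. For action 0, replace $\bar r(1),h_1,p,q$ by $\bar r(0),h_0,1-p,1-q$. Hence

$$
\Phi_i^t:=Q_i[n^t](1)-Q_i[n^t](0)=\Phi_i(m^t,z_t),
$$

where $\Phi_i$ is smooth for $m\in[p_0/2,1-p_0/2]^2$ and $z\in[0,1]$. On this set,

$$
\Phi_i(m,0)=F(m),\qquad\Phi_1(m,z)-\Phi_2(m,z)=2z\,g(m)+O(z^2). \tag{6}
$$

We have $\partial_pF<0<\partial_qF$, and $g$ decreases in both variables. Also $F(p_0,p_0)=\Delta>0$, while $F(p,p_0)<0$ for $(p,q)\in\mathcal B$. This gives the existence and uniqueness of $p^*$.

The rest of the proof uses only two properties. For some $\nu'\in(\delta,1/2)$, with $\eta_t=t^{-\nu'}$:

- **(P1)** For each large regular $T$, with conditional probability at least $1-T^{-2}$, we have $|D_i^t-\Phi_i^t|\le\eta_t$ on $[T_1,2T]$ for both agents.
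- **(P2)** For large $t$, if $|D_i^t|\ge\eta_t$, then $\pi_i^t$ is within $1/t$ of its $\epsilon$-greedy value.

Property (P2) is trivial here. Property (P1) holds for any $\nu'\in(\delta,\nu)$, by Lemma 5 with a slightly larger exponent. In the two cases of Remark 2, (P1) follows from Lemma 3 instead.

**Step 2: a barrier principle.** Let $f$ be one of $\pm m_1,\pm m_2,\Phi_1$. Outside the square above, replace $\Phi_1$ by a smooth extension with bounded derivatives. The process $f^t=f(m^t,z_t)$ has increments $O(1/t)$ and drift

$$
\frac{\nabla_mf\cdot(\pi^t-m^t)}{t+1}+O(t^{-1-\delta}). \tag{7}
$$

Fix a large $T$ with $m^T\in\mathcal K$. By Lemma 1, (P1) and union bounds, the following two statements hold with conditional probability $1-o(1)$.

- For every $k\ge T$, the martingale part of each $f^t$ oscillates by at most $k^{-1/2}\log k$ after time $k$.
- The conclusion of (P1) holds for every regular starting time $T'\ge T$.

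We work on this event. Let $b_t$ be either a constant or $2\eta_t$. We claim the following, for fixed $c>0$ and all large $k\ge T$.

*If $f^k\le b_k$, and the drift is at most $-c/t$ at each $t\in[k,k')$ with $f^t>b_t$, then $f^{k'}\le b_{k'}+\eta_{k'}$.*

To see this, we may take $k$ to be the last time up to $k'$ with $f^k\le b_k$. Then

$$
f^{k'}\le b_k+O(k^{-1/2}\log k)-c\log(k'/k).
$$

The middle term is at most $\eta_k$, and $b_t+\eta_t$ decreases at rate $o(1/t)$. This proves the claim.

**Step 3: invariance.** Choose $\iota>0$, depending only on $\mathcal K$, such that $\mathcal K+[0,\iota]^2\subset\mathcal B$. Let

$$
U=[p_0-2\iota',\,m_1^T+\iota]\times[p_0-2\iota',\,m_2^T+\iota].
$$

By monotonicity, $g\ge c$ on $U$. Choose $\iota'\in(0,p_0/4)$, depending only on $\mathcal K$, so small that on $U$

$$
\partial_pF\cdot(1-p_0-p)+\partial_qF\cdot(p_0-q)\le-c. \tag{8}
$$

This is possible because the first term is at most a negative constant and the second is at most $C\iota'$.

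At time $T_1$ we have $m^{T_1}=m^T+o(1)$ and $\Phi_1^{T_1}<0$. Let $\sigma^*$ be the first $t\ge T_1$ with $m^t\notin U$ or $\Phi_1^t>3\eta_t$. All times in $[T,\sigma^*)$ are regular. So for $T_1\le t<\sigma^*$, we may apply (P1) with starting time $\max\{T,\lceil t/2\rceil\}$. For such $t$ we obtain three facts.

- (a) By (6) and $\eta_t=o(z_t)$, we have $\Phi_2^t\le3\eta_t-cz_t\le-2\eta_t$. Hence $D_2^t\le-\eta_t$ and $\pi_2^t=p_0+O(1/t)$.
- (b) If $m_1^t\ge m_1^T$, then $F(m^t)\le F(m_1^T,m_2^T+\iota)\le-c$. Hence $\pi_1^t=p_0+O(1/t)$.
- (c) If $\Phi_1^t>2\eta_t$, then $\pi_1^t=1-p_0+O(1/t)$. By (a), (7) and (8), the drift of $\Phi_1^t$ is at most $-c/t$.

Apply the barrier principle three times. Use it for $m_i$ with barrier $m_i^T+\iota/2$, by (a) and (b). Use it for $-m_i$ with barrier $\iota'-p_0$, since $\pi_i^t\ge p_0$. Use it for $\Phi_1$ with barrier $2\eta_t$, by (c). If $\sigma^*$ were finite, these would give $m^{\sigma^*}\in U$ and $\Phi_1^{\sigma^*}\le3\eta_{\sigma^*}$, a contradiction. Thus $\sigma^*=\infty$.

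**Step 4: convergence.** By (a), agent 2 is greedy for action 0 from time $T_1$ on, and $m_2^t\to p_0$. Since $\Phi_1^t\le3\eta_t$, we get $\liminf m_1^t\ge p^*$.

Fix $b>p^*$. For large $t$, the inequality $m_1^t>b$ implies $\Phi_1^t\le-c$, so $m_1^t$ then has drift at most $-c/t$. As $\sum1/t=\infty$, the process $m_1^t$ is at most $b$ at arbitrarily large times. The barrier principle then gives $\limsup m_1^t\le b$. Hence $m^t\to(p^*,p_0)$. By Theorem 1 and $F(p^*,p_0)=0$, all four entries have the same limit.

This proves the conditional statement. Finally, take $\mathcal K$ with nonempty interior. Every finite sequence of actions has positive probability, so $\mathbb P(m^T\in\mathcal K)>0$ for all large $T$. Hence $\mathbb P(\mathcal L)>0$. ∎

### C. Proof of Theorem 3

Call $t$ a *split time* if two agents have different greedy actions at $t$. We show that split times have density zero.

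Since $\tau_2<1-\tau_1$, Lemma 4 applies. Fix $\nu'\in(\tau_2,\nu)$ and a large regular $T$. Let $\sigma'$ be the minimum of $\sigma$ and the first $t\ge T_1$ with $\|E^t\|>T^{-\nu'}$. Put

$$
Z^t=H^t-G_t(\ell_1^t).
$$

For $T_1\le t<\sigma'$, Lemma 4 and $1/T\le\alpha T^{-\nu}$ give

$$
|Z^t|\le CM,\quad|\mathrm dZ|\le2M\alpha,\quad\mathbb E_t(\mathrm dZ)^2\ge c\alpha^2,\quad\mathbb E_t\,\mathrm dZ\ge-\alpha T^{-\nu'+o(1)}.
$$

At a split time, $|D_1^t|\le\operatorname{sp}D^t\le CT^{-\delta}$ by Lemmas 2 and 3. Also $|X^t-E_1^t(1)|\le\operatorname{sp}E^t(1)=o(T^{-\delta})$. Hence $|Z^t|\le M|X^t-\ell_1^t|\le CMT^{-\delta}$. So there is a deterministic $y_0=T^{-\delta+o(1)}$ such that, at every split time, both $Z^t$ and $Z^{t+1}$ lie in $[-y_0,y_0]$.

Let $f$ be the convex $C^1$ function that vanishes on $(-\infty,-y_0]$, has $f''=1/(2y_0)$ on $(-y_0,y_0)$, and has slope 1 on $[y_0,\infty)$. Since $0\le f'\le1$,

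$$
\mathbb E_t\,\mathrm df(Z)\ge-\alpha T^{-\nu'+o(1)}+\frac{c\alpha^2}{y_0}\,\mathbb 1\{t\text{ is a split time}\}.
$$

Sum over $T_1\le t<\sigma'$. The expected number of split times in this interval is at most

$$
\frac{y_0}{c\alpha^2}\Big(CM+\alpha T^{1-\nu'+o(1)}\Big)=T^{1+\tau_2-\nu'+o(1)} .
$$

We have $T_1-T=O(T^\chi)$, and $\sigma'\le2T$ has probability at most $2T^{-2}$ by Lemmas 3 and 5. So the expected number of split times in $[T,2T]$ is at most $T^{1-c}$. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ show that split times almost surely have density zero.

At all other times $\pi_i^t=\pi_j^t$. By Lemma 1, $n_i^t(a)-n_j^t(a)=o(t)$ almost surely. All counts grow linearly, so $w_i^t(a)\to1/N$. Theorem 1 now gives $Q_i^t\to Q^*$. ∎

### D. Proof of Corollary 1

For $\tau_1\le2/3$ we have $\nu=\tau_1/2$. So $\delta<\nu$ is equivalent to $\tau_2>\tau_1/2$, and Theorem 3 covers $\tau_2<\tau_1/2$.

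When $h_0=h_1$, we have $g(p,q)>0$ exactly when $p+q<1$. The minimum of $F$ on $[p_0,1-p_0]^2$ is $F(1-p_0,p_0)=\Delta-\Delta_c$.

If $\Delta<\Delta_c$, then $(1-p_0-2\iota,\ p_0+\iota)\in\mathcal B$ for small $\iota>0$. So Theorem 2 gives the first claim.

If $\Delta>\Delta_c$, then $F>0$ on this square, which almost surely contains all limit points of $m^t$. By Theorem 1, $D_i^t-F(m^t)\to0$. So both agents are eventually greedy for action 1. Then $w_i^t\to1/2$, and $Q_i^t\to Q^*$. ∎

### E. Proof of Theorem 4

Let $0<\omega<\delta$. By Theorem 1 and (1), almost surely $\|Q_i^t-Q_j^t\|=O(t^{-\delta})$ and $\|Q_i^{t+1}-Q_i^t\|=O(t^{-\tau_1})$. The softmax map is Lipschitz, so

$$
\|\pi_i^t-\pi_j^t\|\to0,\qquad\|\pi_i^{t+1}-\pi_i^t\|\to0. \tag{9}
$$

Fix $x=(s_0,a_0)$. A stationary policy $\pi$ with all probabilities at least $\epsilon/|\mathcal A|$ has an irreducible state kernel $P_\pi$. Let $d_\pi$ be the stationary frequency of $x$. Let $v_\pi$ be the solution with stationary mean zero of

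$$
v_\pi(s)-(P_\pi v_\pi)(s)=\mathbb 1\{s=s_0\}\,\pi(a_0\mid s_0)-d_\pi .
$$

Both $d_\pi$ and $v_\pi$ are uniformly continuous on this compact set of policies.

Sum this equation along $(\pi,s)=(\pi_i^k,s_i^k)$ for $k<t$. Up to $O(1)$, the left side is a martingale with bounded increments plus

$$
\sum_{k<t}\big(v_{\pi_i^{k+1}}-v_{\pi_i^k}\big)(s_i^{k+1}).
$$

Both terms are $o(t)$ almost surely, by Lemma 1 and (9). One more use of Lemma 1 gives $n_i^t(x)=\sum_{k<t}d_{\pi_i^k}+o(t)$. By (9), $n_i^t(x)-n_j^t(x)=o(t)$. Hence $w_i^t(x)\to1/N$, and Theorem 1 proves the first claim.

For the second claim, choose $\nu'$ with $\delta<\nu'<\min\{\omega,1-\tau_1\}$. Property (P1) follows from the deterministic case of Lemma 3. If $|D_i^t|\ge t^{-\nu'}$, then (2) differs from the $\epsilon$-greedy rule by at most $\exp(-t^{\omega-\nu'})$, which gives (P2). So the proof of Theorem 2 applies. ∎

## Appendix C. Proof of Lemmas

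### A. Proof of Lemma 2

The solutions of (4) are the fixed points of the map

$$
Q\mapsto\Big(\frac{\bar Q+\theta_i\,\mathcal G_iQ_i}{1+\theta_i}\Big)_{i\le N}.
$$

This map preserves the ball of radius $\max_i\|r_i\|/(1-\gamma)$. It is a contraction with modulus $\max_{i,x}(1+\gamma\theta_i(x))/(1+\theta_i(x))$. This gives existence, uniqueness and boundedness.

For $n=n^t$ the modulus is at most $1-cT^{-\delta}$. Passing to $n^{t+1}$ changes the map by $O(T^{-1-\delta})$ on the ball. So the fixed point moves by $O(1/T)$.

By (4), the solution satisfies $\|Q_i-\bar Q\|=O(T^{-\delta})$. Summing (4) over $i$ gives $\sum_iw_i^t(\mathcal G_iQ_i-Q_i)=0$. Hence $\|\sum_iw_i^t\mathcal G_i\bar Q-\bar Q\|=O(T^{-\delta})$. The operator $\sum_iw_i^t\mathcal G_i$ is a $\gamma$-contraction with fixed point $Q^*_{w^t}$, and the last bound follows. ∎

### B. Proof of Lemma 3

Let $I_i(x)$ indicate that agent $i$ uses $x$ at time $t$. We suppress $t$ and $x$. Subtracting (4) from (1) and using Lemma 2 gives

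$$
\mathrm dE_i=I_i\big[\beta_i(\bar E-E_i)+\alpha_i(\Gamma_i-E_i)+\alpha_i\xi_i\big]+O(1/T). \tag{10}
$$

Here $\Gamma_i=\mathcal G_iQ_i^t-\mathcal G_iQ_i[n^t]$ satisfies $|\Gamma_i|\le\gamma\|E^t\|$. The noise $\xi_i$ is bounded and has mean zero given $\mathcal F_t$ and the actions.

*Noise.* Define $\Xi^T=0$ and $\mathrm d\Xi_i=I_i(-\beta_i\Xi_i+\alpha_i\xi_i)$. After $j\le T$ further visits, an entry of $\Xi$ is a weighted sum of $j$ bounded martingale differences. The weights are determined by $\mathcal F_T$ and $j$, and their squares sum to at most $C\alpha^2/\beta=C\mu^2$.

Split $[T,2T]$ into blocks of length $L=\lceil1/\beta\rceil$. By Lemma 1, (3) and union bounds, two statements hold with probability at least $1-T^{-3}$. We have $\|\Xi^t\|\le CK\mu$ throughout, and every entry is updated at least $cL$ times in each complete block. On this event, $W=E-\Xi$ satisfies

$$
\mathrm dW_i=I_i\big[\beta_i(\bar W-W_i)+\alpha_i(\Gamma_i'-W_i)\big]+O(\rho),\qquad|\Gamma_i'|\le\gamma\|W^t\|. \tag{11}
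$$

*Norm.* Suppose that $\|W\|=v$ at the start of a block. By (11), $\|W\|\le v':=v+CL\rho$ throughout the block. Consider the slack $y=v'-|W_i(x)|\ge0$ of one entry. At an update of this entry, the new slack is at least

$$
(1-\alpha_i-\beta_i)y+\alpha_i(1-\gamma)v'-C\rho .
$$

At other times the slack decreases by at most $C\rho$. Since $(1-C\beta)^L\ge c$, the final slack is at least $c\alpha Lv'-CL\rho$. So at the end of the block,

$$
\|W\|\le(1-c\alpha L)v+CL\rho .
$$

It follows that $\|W^t\|\le C\rho/\alpha$ from time $T+O(\alpha^{-1}\log T)$ until $2T$.

*Span.* From that time on, (11) reads $\mathrm dW_i=I_i\beta_i(\bar W-W_i)+O(\rho)$. Over one block, $W(x)$ is therefore multiplied by a product of stochastic matrices, up to an error $O(L\rho)$. The diagonal entries of this product are at least $(1-C\beta)^L\ge c$. The other entries are at least $cL\beta(1-C\beta)^L\ge c$.

A stochastic matrix with all entries at least $c$ multiplies the span by at most $1-Nc$. Hence $\operatorname{sp}W^t(x)\le C\rho/\beta$ after a further $O(\beta^{-1}\log T)$ steps.

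Both waiting times are $o(T^\chi)$. Also $\|\Xi\|\le CK\mu\le C\rho/\beta$. So the bounds pass from $W$ to $E$.

If $\gamma=0$, then $\Gamma=0$ and the argument applies to each $x$ separately. If the rewards at $x$ are also deterministic, then $\Xi(x)=0$, and the error in (11) is $O(1/T)$. ∎

### C. Proof of Lemma 4

Let $T_0\le t<\sigma$. In this proof, $E_i,I_i,\alpha_i,\beta_i,\xi_i$ refer to action 1. The hypothesis on the exponents gives $1/T\le\beta\mu$. So Lemma 3 yields

$$
\|E\|=o(1),\qquad\operatorname{sp}E\le b:=C_1K\mu
$$

for a constant $C_1$. Note that $\alpha=o(\mu)$, $\beta b=o(\alpha)$ and $b=o(\sqrt\alpha)$. By (10),

$$
\mathrm dE_i=I_i\big[\beta_i(\bar E-E_i)-\alpha_iE_i+\alpha_i\xi_i\big]+O(1/T)=\alpha_iI_i\xi_i+o(\alpha). \tag{12}
$$

For the safe action, (10) and the deterministic case of Lemma 3 give $\mathrm dE_i(0)=O(1/T)$. With Lemma 2, this shows that $\mathrm d\ell_i=O(1/T)$. Thus the probability $\pi_i$ depends on the position of $E_i$ relative to a slowly moving threshold $\ell_i$.

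**Step 1: an average with no reciprocity drift.** For $u\in\{-1,1\}^N$, let $\pi_i^u$ be the probability of action 1 when $E_i-\ell_i$ has sign $u_i$. Let $v^u$ be the probability vector with $v_i^u\propto1/(\pi_i^u\beta_i)$, and put $Y_u=v^u\cdot E$. Then

$$
\sum_iv_i^u\,\pi_i^u\beta_i(\bar E-E_i)=0. \tag{13}
$$

**Step 2: a substitute near the thresholds.** Define the soft minimum

$$
S=-\mu\log\Big(\frac1N\sum_ie^{-E_i/\mu}\Big)\in[\min_iE_i,\ \max_iE_i].
$$

Its gradient is a probability vector, and its Hessian is $O(1/\mu)$. Put $y_i=E_i-\min_jE_j$. Then $\partial_iS\le e^{-y_i/\mu}$ and $\bar E-E_i\ge-y_i$. So, whatever the probabilities $\pi_i$ are,

$$
\sum_i\partial_iS\,\pi_i\beta_i(\bar E-E_i)\ge-C\beta\sum_iy_ie^{-y_i/\mu}\ge-C\beta\mu=-C\alpha^2/\mu. \tag{14}
$$

**Step 3: interpolation.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Let $B=C_2b$, where $C_2\ge4$ is a large constant. Define

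$$
\psi_u(y)=\prod_i\psi\Big(\frac{u_i(y-\ell_i)}{B}\Big),\qquad X=S+\sum_u\psi_u(Y_u)\,(Y_u-S).
$$

Consider $X$ as a function of $E$ on the convex set $\{\operatorname{sp}E\le2b\}$, which contains $E^t$ and $E^{t+1}$. On this set, $S$, all $Y_u$ and all $E_i$ lie within $2b$ of each other.

If $Y_u$ is in the support of $\psi_u$, then $u_i(E_i-\ell_i)\ge B-2b>0$ for all $i$. So only the true sign vector $u$ can contribute to the sum, and nothing contributes if some $E_i=\ell_i$. Hence $X\in[\min_iE_i,\max_iE_i]$ and

$$
\nabla X=(1-\psi_u)\nabla S+\big[\psi_u+\psi_u'\cdot(Y_u-S)\big]v^u. \tag{15}
$$

This is a probability vector plus an error $O(1/C_2)$. We fix $C_2$ so large that

$$
c\le\|\nabla X\|\le C,\qquad\lambda:=\sum_i\partial_iX\,\pi_i\alpha_i\in[c\alpha,C\alpha].
$$

The Hessian of $X$ is $O(1/\mu)$. The one-step changes in the parameters $\ell_i$ and $v^u$ alter $X$ by $O(1/T)$. By (12) and Taylor's formula,

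$$
\mathrm dX=\sum_i\partial_iX\,\alpha_iI_i\xi_i+o(\alpha).
$$

The variables $I_i\xi_i$ are conditionally independent and centered, with variances at least $c$. Therefore

$$
|\mathrm dX|\le C\alpha,\qquad\mathbb E_t(\mathrm dX)^2\ge c\alpha^2. \tag{16}
$$

Next we bound the drift. Let $J=1$ if $|X-\ell_i|<3B$ for some $i$, and $J=0$ otherwise.

If $J=0$, then $X$ equals the linear function $Y_u$ on the segment from $E^t$ to $E^{t+1}$. There is no second-order term, and the reciprocity drift vanishes by (13).

If $J=1$, the second-order term is $O(\alpha^2/\mu)$. The reciprocity drift is at least $-C\alpha^2/\mu$, by (13), (14) and (15).

In both cases the terms $-\alpha_iE_i$ contribute $-\lambda X+O(\alpha b)$. Since $\alpha b+1/T\le C\alpha T^{-\nu}$, we obtain

$$
\mathbb E_t\,\mathrm dX\ge-\lambda X-C\alpha T^{-\nu}-C\frac{\alpha^2}{\mu}J. \tag{17}
$$

**Step 4: change of scale.** Let $\phi(y)=\min\{\max\{y+4B,0\},8B\}$. For a constant $\Lambda>0$, define

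$$
G_t(y)=\int_0^y\exp\Big(\frac\Lambda\mu\sum_i\phi(y'-\ell_i^t)\Big)\,dy'.
$$

This function is convex, and

$$
1\le G_t'\le e^{8N\Lambda B/\mu}=e^{O(\sqrt{\log T})}=T^{o(1)}.
$$

Since $\int|\phi(y+y')-\phi(y)|\,dy=8B|y'|$ and $\mathrm d\ell_i=O(1/T)$, we also have $\sup_y|G_{t+1}(y)-G_t(y)|\le T^{-1+o(1)}$.

If $J=1$, then $G_t''\ge(\Lambda/\mu)G_t'$ almost everywhere between $X^t$ and $X^{t+1}$. On that interval $G_t'$ varies by a factor $1+o(1)$, because $\alpha=o(\mu)$. Using convexity when $J=0$, we get in both cases

$$
G_t(X^{t+1})-G_t(X^t)\ge G_t'(X^t)\Big[\mathrm dX+\frac{\Lambda}{4\mu}J\,(\mathrm dX)^2\Big].
$$

Fix $\Lambda$ so large that, by (16), the quadratic term outweighs the last term of (17) in expectation. Then

$$
\mathbb E_t\,\mathrm dH\ge-\lambda\,G_t'(X^t)X^t-\alpha T^{-\nu+o(1)}.
$$

Both $G_t'(y)$ and $G_t(y)/y$ lie in $[1,T^{o(1)}]$. So this is the last inequality of (5), for a suitable $M=T^{o(1)}$. The other two follow from (16) and the bounds on $G_t$.

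We never used which of the two values of $\pi_i$ is larger. So the construction also applies to $(-E,-\ell)$. ∎

### D. Proof of Lemma 5

For the safe action, Lemma 3 gives the bound $O(T^{\tau_1-1})=O(T^{-\nu})$. If $\tau_1+\tau_2/2>1$, then $\rho=O(1/T)$, and the same bound holds for the risky action.

Otherwise, take $H$ from Lemma 4. Fix an integer $k\ge2$, and put $y=\max\{-H^t,0\}$ and $V^t=y^{2k}$. Let $\eta=T^{-\nu}$, so that $\alpha\le\eta^2$. For $T_0\le t<\sigma$, Taylor's formula and (5) give

$$
\mathbb E_t\,\mathrm dV\le\alpha\Big[-\frac{2k}{M}y^{2k}+2kM\eta\,y^{2k-1}+C_kM^2\eta^2y^{2k-2}+C_kM^{2k}\eta^{2k}\Big].
$$

By Young's inequality, the right side is at most $-(\alpha/M)V^t+\alpha\eta^{2k}T^{o(1)}$. Hence $v_t=\mathbb E[V^t\mathbb 1\{t<\sigma\}\mid\mathcal F_T]$ satisfies

$$
v_{t+1}\le(1-\alpha/M)\,v_t+\alpha\eta^{2k}T^{o(1)}.
$$

We have $v_{T_0}\le T^{o(1)}$, and $(T_1-T_0)\alpha/M$ grows as a positive power of $T$. So $v_t\le\eta^{2k}T^{o(1)}$ on $[T_1,2T]$.

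Choose $k$ with $2k(\nu-\nu')>4$. Markov's inequality and a union bound show that, with probability at least $1-T^{-3}$, we have $H^t\ge-\frac12T^{-\nu'}$ for all $t\in[T_1,\sigma)$. Since $G_t(0)=0$ and $G_t'\ge1$, the same lower bound holds for $X^t$. Also $\operatorname{sp}E^t(1)=o(\eta)$. Hence $\min_iE_i^t(1)\ge-T^{-\nu'}$.

The argument for $-E$ gives the upper bound. Finally, $\sigma\le2T$ has probability at most $T^{-3}$. ∎

## Conclusions

When agents act on their own tables, consensus on values does not imply consensus on actions, and policy reciprocity can overturn a preference that all agents share. For the safe–risky task with $\tau_1\le2/3$, we determined both the critical action gap and the critical reciprocity exponent $\tau_2=\tau_1/2$. In general MDPs, annealing the action rule more slowly than the tables merge restores convergence to the optimal value function. Whether reward noise alone is enough in general MDPs remains open.
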